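# Lucas-Robust Policy Counterfactuals Through Trajectory Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting an economy under a new policy rule is difficult because expectations move with the rule. McKay and Wolf showed that impulse responses determine the answer, provided responses to policy news at every horizon are known. In practice only a few policy shocks are identified. Counterfactuals outside their linear span are then approximated, or extrapolated with a structural model.

We determine which counterfactuals finitely many shocks identify exactly, by generating equilibrium trajectories from time-shifted impulse responses. The answer depends on an anticipation rank $r$, which is at most the number of forward-looking variables. Given a bound on the model order and an observability condition, $\max\{r,1\}$ generic short-lived shocks identify the counterfactual of every determinate rule, and fewer than $r$ never do. Under a checkable rank condition, either our construction returns the exact counterfactual or the data do not determine even its sign. We also treat economies of unbounded order.

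## 1 Introduction

Policy analysis often asks how a disturbance would have propagated under a different rule. Historical regressions do not answer this directly, because households and firms respond to the policy they expect (Lucas, 1976).

Two methods work from impulse responses alone. Sims and Zha (2006) enforce the new rule with repeated surprises, so agents in their counterfactual keep expecting the old rule. McKay and Wolf (2023) enforce it with a path of policy shocks announced at date zero. Their method is robust to the Lucas critique, but in general it needs infinitely many news shocks. With $K$ shocks it is exact when the required path lies in their $K$-dimensional span. Wang (2026) discusses the trade-off between the two methods.

Going beyond that span has required economic structure. Caravello et al. (2026) argue that a structural model is needed to extrapolate from short-lived shocks to persistent policy changes. Beraja (2023) imposes linear restrictions on each structural equation; see Keränen (2026) for the required rank condition. Barnichon and Mesters (2020) use different horizons of an impulse response to estimate a forward-looking equation of specified form. These results leave the following question open: *how many policy shocks are needed for exact counterfactuals when no structural equation is specified?*

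This paper answers it using an idea from data-driven control. By the fundamental lemma, time shifts of a sufficiently exciting trajectory span the trajectories of a controllable linear system (Willems et al., 2005; Markovsky and Rapisarda, 2008). Cui et al. (2022) add a new feedback law and an initial window as linear constraints on such combinations, and obtain the exact trajectory under that law. Their systems are causal. In an economy, some hidden variables jump when policy is announced, and the data must reveal which jumps are possible. We show that one shock can reveal the fully anticipated dynamics, while each independent jump costs one shock. The contributions are:

1. For economies of bounded order, Theorem 1 gives a necessary and sufficient condition for identifying a counterfactual, a construction from finitely many horizons, and the number of shocks required. The states, the forward-looking variables, the shock paths and the prevailing rule may all be unobserved.
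2. Without an order bound, Theorem 2 shows that geometrically decaying shocks identify nothing beyond their span, while persistent shocks restore the criterion of Theorem 1. For one policy instrument these cases are exhaustive. Theorem 3 shows that a single shock can suffice if the state is observed, even in infinite dimension.

## 2 Preliminaries and problem formulation

### 2.1 Notations

Sequences are indexed by $\mathbb Z$. We write $v_+$ and $v_-$ for the parts of $v$ on $t\ge0$ and $t<0$, extended by zero. The space $\ell^2_+$ consists of the $v\in\ell^2$ with $v_-=0$. The window $v_{[t,t+n]}$ stacks $v(t),\dots,v(t+n)$. A sequence is *fast* if $\|v(t)\|\le c\gamma^{|t|}$ for some $c$ and some $\gamma<1$.

A *filter* is a matrix function $F(z)=\sum_jF_jz^j$ with fast coefficients. It acts by $(Fv)(t)=\sum_jF_jv(t+j)$, which multiplies the transform $\hat v(z)=\sum_tv(t)z^{-t}$ by $F(z)$. It is *causal* if $F_j=0$ for $j>0$. Filters preserve fast sequences, and $(Fv)_-$ is fast for every $v\in\ell^2_+$.

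### 2.2 Problem formulation

The observable $w(t)\in\mathbb R^{q+m}$ consists of $q\ge1$ outcomes and $m$ policy instruments. A *policy shock* is a path $\nu\in\ell^2_+$ of deviations $\nu(t)\in\mathbb R^m$ from the prevailing rule, announced at date zero. For $t\ge0$, the equilibrium satisfies

$$
k(t+1)=Ak(t)+\sum_{j\ge0}B_j\nu(t+j),\qquad w(t)=Ck(t)+\sum_{j\ge0}D_j\nu(t+j).\tag{1}
$$

The predetermined state $k(t)$ lies in a real Hilbert space. All operators are bounded, and $\|A^j\|$, $\|B_j\|$, $\|D_j\|$ decay geometrically. We write the solution as $w=\mathcal Ok(0)+\Theta\nu\in\ell^2_+$.

A non-policy disturbance sets $k(0)=k_0$ and has response $w^0=\mathcal Ok_0\ne0$. The prevailing rule is $Rw=\nu$ for a causal filter $R$, with any forecasts it uses included in $w$. Thus

$$
R\Theta=I,\qquad Rw^0=0.\tag{2}
$$

An *economy* is a system satisfying (1) and (2).

As in McKay and Wolf (2023), policy affects private agents only through the instrument path, so the feasible paths after the disturbance are $w^0+\Theta\nu$. A new rule is $(Fw)_+=0$, where $F$ is an $m\times(q+m)$ filter. It is *determinate* if $\nu\mapsto(F\Theta\nu)_+$ is bijective on $\ell^2_+$. Its *counterfactual* is then the unique path

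$$
w^F=w^0+\Theta\nu^F\quad\text{with}\quad(Fw^F)_+=0 .
$$

The data are $w^0$ and the responses $w^i=\Theta\nu^i$, $i=1,\dots,K$. Neither $R$ nor the $\nu^i$ is known. A counterfactual is *identified* in a class if it is the same for every economy in the class that reproduces the data and makes $F$ determinate.

**Order.** An economy has order at most $n$ if $k(t)\in\mathbb R^{n_k}$ and (1) has the form

$$
\begin{aligned}
k(t+1)&=Ak(t)+B_0\nu(t)+Pf(t+1),\\
w(t)&=Ck(t)+D_0\nu(t)+Mf(t+1),
\end{aligned}
\qquad f(t)=\sum_{j\ge0}\Lambda^jE\nu(t+j)\in\mathbb R^{n_f},\tag{3}
$$

where $\Lambda$ has spectral radius below one and $n_k+n_f\le n$. This is the usual solution form of a determinate linear rational expectations model with $n_f$ forward-looking variables (Blanchard and Kahn, 1980; Klein, 2000).

### 2.3 Anticipated trajectories

Suppose $\nu\in\ell^2$ has been foreseen forever. Then (1), imposed on all of $\mathbb Z$, has a unique square-summable state path $k^\nu$. Its output is $J\nu$, where

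$$
J(z)=C(zI-A)^{-1}B(z)+D(z).
$$

Restricting this solution to $t\ge0$ gives

$$
(J\nu)_+=\mathcal Ok^\nu(0)+\Theta\nu_+ .\tag{4}
$$

Let $\mathcal B=J\ell^2$ be the set of anticipated trajectories. Define

$$
\Gamma\nu=(J\nu)_-\quad(\nu\in\ell^2_+),\qquad r=\operatorname{rank}\Gamma .
$$

Thus $\Gamma\nu$ is the movement that would have occurred before date zero had $\nu$ been foreseen. We call $r$ the *anticipation rank*. In (3), $f(t)=\Lambda^{-t}f(0)$ for $t\le0$ and $\nu\in\ell^2_+$. Hence $\Gamma\nu$ depends only on $f(0)$, and $r\le n_f$.

An economy is *visible* if $\Gamma\nu=0$ implies $\Theta\nu=J\nu$. In words, advance notice that moves no observable before date zero has no observable effect afterwards. This holds in each of the following cases:

- $k^\nu(0)$ is a linear function of past observables;
- the economy has the form (3), and $\Gamma\nu=0$ forces $f(0)=0$;
- $\Gamma$ is injective.

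Let $\mathcal C_n$ be the class of visible economies of order at most $n$, and $\mathcal C_\infty$ the class of all visible economies. The next lemma is proved in Appendix 7.1.

**Lemma 1.** *Every economy satisfies $RJ=I$ and*
$$\mathcal B=\{v\in\ell^2:\hat v(z)\in\operatorname{im}J(z)\text{ for almost every }|z|=1\}.$$
*In a visible economy, $\mathcal B\cap\ell^2_+=\Theta(\ker\Gamma)$.*

## 3 Trajectory Generation for Economies of Bounded Order

In this section the economy belongs to $\mathcal C_n$, with $n$ known. Responses are observed only at horizons $0,\dots,L-1$, where $L\ge2n+1$.

### 3.1 Span of shifted responses

Let $\mathcal H$ be the Hankel matrix with columns $w^i_{[t,t+n]}$, for $0\le i\le K$ and $0\le t\le L-1-n$. Take a basis of its left kernel as the rows of $[Q_0\ \cdots\ Q_n]$, and set $Q(z)=\sum_{j=0}^nQ_jz^j$. Then $(Qv)(t)=0$ exactly when $v_{[t,t+n]}=\mathcal Hg$ for some $g$. This use of the left kernel is standard in behavioral identification (Markovsky and Dörfler, 2022).

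Our excitation condition can be checked on the data:

$$
Q(z)\text{ has rank }q\text{ over the rational functions.}\tag{5}
$$

The following version of the fundamental lemma allows anticipation. Its proof is in Appendix 7.2.

**Lemma 2.** *(a) Condition (5) holds if the windows $\nu^i_{[t,t+2n]}$, for $1\le i\le K$ and $0\le t\le L-1-2n$, span $\mathbb R^{m(2n+1)}$.*

*(b) Under (5), every economy in $\mathcal C_n$ that reproduces the data has $\mathcal B=\{v\in\ell^2:Qv=0\}$. Its full responses satisfy $(Qw^i)_+=0$ for $0\le i\le K$.*

### 3.2 Trajectory generation

By Lemmas 1 and 2, we may add to a feasible path any $v\in\ell^2_+$ whose windows all lie in the column span of $\mathcal H$, including those that start before date zero. This corresponds to the initial-window constraint of Cui et al. (2022). Such additions contain no announcement jump, so the jumps must come from the unshifted responses.

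Define $e^i=(Qw^i)_-$. This sequence is supported on $-n,\dots,-1$ and depends only on the first $n$ horizons of $w^i$. We generate a trajectory by solving

$$
Qw=e^0+\sum_{i=1}^K\alpha_ie^i\ \text{ on }\mathbb Z,\qquad(Fw)_+=0,\tag{6}
$$

for $w\in\ell^2_+$ and $\alpha\in\mathbb R^K$. The next theorem shows that no method can identify a counterfactual that (6) misses.

**Theorem 1.** *Let the economy belong to $\mathcal C_n$. In (i)–(iii), assume (5). In (i) and (ii), let $F$ be determinate.*

*(i) If $\Gamma\nu^F\in\operatorname{span}\{\Gamma\nu^1,\dots,\Gamma\nu^K\}$, then (6) is solvable, every solution has $w=w^F$, and $w^F$ is identified in $\mathcal C_n$.*

*(ii) Otherwise (6) has no solution and $w^F\neq0$. For every real $\lambda\ne0$, some economy in $\mathcal C_n$, with the same prevailing rule and the same responses at all horizons, has counterfactual $\lambda w^F$.*

*(iii) The counterfactuals of all determinate rules are identified if and only if the $\Gamma\nu^i$ span $\operatorname{im}\Gamma$.*

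*(iv) If $K<r$, some counterfactual is unidentified, whatever the shocks and $L$. If $K\ge\max\{r,1\}$ and $L\ge(m+1)(2n+1)-1$, then almost every choice of $K$ shocks supported on $0,\dots,L-1$ satisfies (5) and identifies all counterfactuals.*

The earlier requirement $\nu^F\in\operatorname{span}\{\nu^i\}$ imposes infinitely many equations on $K$ coefficients. Theorem 1 replaces it with $r$ equations, however persistent the policy change is.

To prove the theorem, we first show that a solution of (6) is feasible in every economy consistent with the data. For the converse, we change which combination of hidden variables is predetermined. The following lemma describes this change, with $b(z)=\sum_{j\ge0}b_jz^j$.

**Lemma 3.** *Let $b=(b_j)\in\ell^2_+$ be fast. In any economy, replace $B$ and $D$ by*
$$B(z)+(A-zI)k_0b(z)^\top\quad\text{and}\quad D(z)+Ck_0b(z)^\top .$$
*The result is an economy with the same $w^0$, $R$ and $J$, and with $\Theta'\nu=\Theta\nu+\langle b,\nu\rangle w^0$. If $F$ is determinate and $\langle b,\nu^F\rangle\ne1$, then $F$ remains determinate and has counterfactual $w^F/(1-\langle b,\nu^F\rangle)$. Every $b\in\operatorname{im}\Gamma^*$ is fast, and for such $b$ the change preserves visibility and any order bound.*

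**Proof.** Put $\beta(t)=\sum_jb_j^\top\nu(t+j)$. A path $k'$ solves the new state equation exactly when $k'+k_0\beta$ solves the old one, and their outputs agree. Since $\beta(0)=\langle b,\nu\rangle$, this gives the formula for $\Theta'$ and shows that $J$ is unchanged. Equation (2) is preserved because $Rw^0=0$.

From $(Fw^0)_+=-(F\Theta\nu^F)_+$ we obtain

$$
(F\Theta'\nu)_+=\big(F\Theta(\nu-\langle b,\nu\rangle\nu^F)\big)_+ .
$$

The map $\nu\mapsto\nu-\langle b,\nu\rangle\nu^F$ is invertible when $\langle b,\nu^F\rangle\ne1$, so $F$ remains determinate. With $\lambda=1/(1-\langle b,\nu^F\rangle)$, we have $w^0+\Theta'(\lambda\nu^F)=\lambda w^F$, and this path satisfies the rule.

Now let $b=\Gamma^*\varphi$. Then $b_j=\sum_{t<0}J_{j-t}^\top\varphi(t)$, which decays geometrically in $j$. Also $\Theta'=\Theta$ on $\ker\Gamma$, so visibility is preserved. In (3), $\langle b,\nu\rangle=c^\top f(0)$ for some vector $c$. Hence $\beta(t)=c^\top f(t)=c^\top E\nu(t)+c^\top\Lambda f(t+1)$, and only $B_0,D_0,P,M$ change. ∎

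**Proof of Theorem 1.** *(i)* Let $(w,\alpha)$ solve (6). Work in any economy of $\mathcal C_n$ that reproduces the data and makes $F$ determinate. By Lemma 2(b), its full responses satisfy $Qw^i=e^i$. Therefore (6) is equivalent to

$$
w-w^0-\sum_i\alpha_iw^i\in\mathcal B\cap\ell^2_+,\qquad(Fw)_+=0.\tag{7}
$$

Lemma 1 gives $w=w^0+\Theta\nu$ with $\Gamma\nu=\sum_i\alpha_i\Gamma\nu^i$. By determinacy, $\nu=\nu^F$. Thus $w$ is the counterfactual in every such economy.

Conversely, suppose $\Gamma\nu^F=\sum_i\alpha_i\Gamma\nu^i$ in the true economy. By Lemma 1, $\Theta(\nu^F-\sum_i\alpha_i\nu^i)\in\mathcal B\cap\ell^2_+$, so $(w^F,\alpha)$ solves (7).

*(ii)* We have just seen that a solution of (6) forces the span condition, so there is none. Also $Rw^F=\nu^F\ne0$. Choose $\varphi$ orthogonal to every $\Gamma\nu^i$, with $\langle\varphi,\Gamma\nu^F\rangle=1-1/\lambda$. Lemma 3 with $b=\Gamma^*\varphi$ leaves every $w^i$ unchanged and produces $\lambda w^F$. This construction does not use (5).

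*(iii)* Sufficiency follows from (i). For necessity, choose a nonzero $\varphi\in\operatorname{im}\Gamma$ orthogonal to every $\Gamma\nu^i$, and put $b=\Gamma^*\varphi\ne0$.

Select a nonzero coordinate sequence of $b$ and one of $w^0$. Both are fast, so their transforms have finitely many zeros on the unit circle. Their cross-correlation is therefore nonzero at some lag $j$. Hence a filter $G$ with a single nonzero entry $z^j$ satisfies $\langle b,Gw^0\rangle\ne0$.

For small $\varepsilon$, the rule $F=R+\varepsilon G$ is determinate by (2), and

$$
\nu^F=-\varepsilon(Gw^0)_++O(\varepsilon^2).
$$

Thus $\langle\varphi,\Gamma\nu^F\rangle\ne0$ for small $\varepsilon\ne0$, and the construction in (ii) applies.

*(iv)* The necessity argument in (iii) does not use (5), which proves the first claim.

For the second, let $\nu^1$ equal the $a$-th unit vector at date $a(2n+1)-1$, for $a=1,\dots,m$, and vanish elsewhere. Its first $m(2n+1)$ windows of length $2n+1$ are the standard basis, so the hypothesis of Lemma 2(a) can be met.

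By Cayley–Hamilton, shocks supported on $0,\dots,n_f-1$ produce every attainable $f(0)$. Hence the spanning condition in (iii) can also be met. Each condition therefore fails only within the zero set of a nonzero polynomial in the entries of the shocks. Both hold almost everywhere. ∎

Visibility cannot simply be dropped. If $\nu^F\notin\operatorname{span}\{\nu^i\}$, some finitely supported $b$ is orthogonal to every $\nu^i$ but not to $\nu^F$. Lemma 3 then shows that $w^F$ is unidentified in the class of all economies.

### 3.3 Algorithm

The construction uses the data once, and only its last step depends on the rule.

> **Algorithm 1: Counterfactual trajectory generation**
>
> **Input:** the order bound $n$, the first $L$ horizons of $w^0,\dots,w^K$, and a determinate rule $F$.
>
> 1. Form $\mathcal H$ and $Q$, and verify (5).
> 2. Compute $e^i=(Qw^i)_-$ for $i=0,\dots,K$.
> 3. If (6) has a solution, return $w$. Otherwise report that the counterfactual is unidentified.

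For a rule with finitely many leads and lags, (6) is a constant-coefficient difference system with finitely supported forcing.

## 4 Trajectory Generation for Economies of Unbounded Order

Heterogeneous-agent models can have infinitely many states and forward-looking variables. We now drop the order bound and assume that all horizons are observed.

### 4.1 Persistent shocks

Call the shocks *persistent* if no nonzero $1\times m$ filter $h$ makes every $h\nu^i$ fast. The left kernel of $\mathcal H$ is replaced by the set $\mathcal A$ of row filters $a$ for which $aw^1,\dots,aw^K$ are all fast.

**Lemma 4.** *(a) If the shocks are persistent, every economy that reproduces the data has*
$$\mathcal B=\{v\in\ell^2:av=0\text{ for all }a\in\mathcal A\}.$$

*(b) For $m=1$, the shocks are persistent if and only if at least one is not fast.*

*(c) For every $m$, single persistent shocks are dense in $\ell^2_+$.*

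For example, $\nu(t)=1/(t+1)$ is persistent when $m=1$. The proof is in Appendix 7.3. The link between the span of a sequence's shifts and the continuation of its transform goes back to Douglas et al. (1970).

### 4.2 Trajectory generation

We now generate trajectories by (7), with $\mathcal B$ obtained from Lemma 4.

**Theorem 2.** *Let the economy belong to $\mathcal C_\infty$.*

*(i) If the shocks are persistent, Theorem 1(i)–(iii) holds without (5), with $\mathcal C_\infty$ in place of $\mathcal C_n$ and (7) in place of (6). If $r<\infty$, some choice of $\max\{r,1\}$ shocks identifies all counterfactuals. No choice of $K<r$ shocks does.*

*(ii) If every shock is fast and $F$ is determinate, then $w^F$ is identified in $\mathcal C_\infty$ if and only if $\nu^F\in\operatorname{span}\{\nu^1,\dots,\nu^K\}$.*

Part (ii) confirms that extrapolation from short-lived shocks needs some structure, as Caravello et al. (2026) argue. Theorem 1 shows that, for visible economies, an order bound supplies enough.

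The proof is in Appendix 7.4. Part (i) repeats the argument of Section 3. For part (ii), we perturb the economy without changing the data so that $\Gamma$ becomes injective, and then apply Lemma 3.

### 4.3 Observed states

Lemma 3 exploits ignorance of the predetermined state. Suppose instead that the state space is known and the state's response to each shock is observed. Let

$$
\bar B=\sum_{j\ge0}A^jB_j,\qquad\mathcal K=\overline{\operatorname{span}}\{A^l\bar Bx:l\ge0,\ x\in\mathbb R^m\}.
$$

Here $\bar Bx$ is the state left behind by a fully anticipated one-period policy move $x$.

**Theorem 3.** *Suppose the shocks are persistent and $\operatorname{im}B_j\subseteq\mathcal K$ for every $j$. With observed state responses, every determinate counterfactual is identified among all economies on that state space. In particular, one persistent shock suffices, even if $r=\infty$.*

The hypothesis on $\mathcal K$ is a controllability condition: anticipated policy can approximate any state that a surprise can produce. The proof, in Appendix 7.5, generates policy responses as limits of anticipated trajectories whose date-zero states tend to zero.

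## 5 Examples

Both examples are exact calculations.

**A forward-looking Phillips curve.** Let $w=(y,u)$ and

$$
y(t)=\tfrac12y(t+1)+u(t)+k(t),\qquad k(t+1)=0,\qquad k_0=1,
$$

with prevailing rule $u=\nu$. Here $n=2$ and $r=1$. Take $L=9$ and one shock, a unit move in $u$ announced for date 4. It gives $y^1=(\tfrac1{16},\tfrac18,\tfrac14,\tfrac12,1,0,\dots)$.

The matrix $\mathcal H$ has rank 5, and $(Qw)(t)=y(t+1)-\tfrac12y(t+2)-u(t+1)$. The first equation of (6) becomes

$$
y(t)-\tfrac12y(t+1)-u(t)=\mathbf 1_{\{t=0\}}\quad(t\ge0),\qquad y(0)=1+\alpha/16 .
$$

Consider the rule $u(t)=u(t-1)-\tfrac34y(t)$. It is determinate, since $\nu\mapsto(F\Theta\nu)_+$ is the product of the invertible triangular Toeplitz operators with symbols $\frac{4-z}{2-z}$ and $1-\frac1{2z}$. The solution is

$$
\alpha=-8,\qquad u(t)=-\tfrac38\,2^{-t},\qquad y(0)=\tfrac12,\qquad y(t)=-2^{-t-1}\quad(t\ge1).
$$

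No finite combination of finitely supported shocks produces this instrument path. Enforcing the rule by repeated contemporaneous surprises gives the incorrect value $y(0)=4/7$.

**The three-equation New Keynesian model.** Under a determinate Taylor rule without smoothing, the policy responses $f=(\pi,x)$ of inflation and the output gap satisfy $f(t)=\Lambda f(t+1)+E\nu(t)$, with $\Lambda$ invertible. The Phillips curve $\pi(t)=\beta\pi(t+1)+\kappa x(t)$, with $\beta,\kappa>0$, implies that $E$ is parallel to $(\kappa,1)$ and $\Lambda E$ is not. Hence the economy is visible and $r=2$.

With an AR(1) cost-push disturbance, $n=3$. Thirteen horizons of the responses to the disturbance and to two generic policy shocks therefore identify every determinate counterfactual in $\mathcal C_3$. No single policy shock does.

## 6 Conclusions

The number of policy shocks needed for Lucas-robust counterfactuals is governed by the anticipation rank. Time shifts of the observed responses supply the anticipated dynamics, and distinct shocks supply the announcement jumps.

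These are identification results for population responses in linear economies, with determinacy as a maintained assumption. They give no bound on sampling error, and the positive results of Section 4 use arbitrarily distant horizons. For bounded order, we have not characterized what remains identified when (5) fails.

## 7 Appendix

### 7.1 Proof of Lemma 1

Fix $\nu\in\ell^2_+$, and let $\nu_s$ be its delay by $s$ dates. By (4),

$$
J\nu_s-\Theta\nu_s=\Gamma\nu_s+\mathcal Ok^\nu(-s).
$$

The right side tends to zero in $\ell^2$, because $J\nu$ and $k^\nu$ are square summable. Shift invariance and (2) give

$$
\|(RJ-I)\nu\|=\|R(J\nu_s-\Theta\nu_s)\|\to0 .
$$

Hence $RJ=I$, and $J(z)$ has rank $m$ on the unit circle. If $\hat v(z)\in\operatorname{im}J(z)$ almost everywhere, then $v=JRv\in\mathcal B$. The reverse inclusion is immediate.

Now assume visibility. If $\Gamma\nu=0$, then $\Theta\nu=J\nu\in\mathcal B\cap\ell^2_+$. Conversely, let $v\in\mathcal B\cap\ell^2_+$. Since $R$ is causal, $\nu=Rv$ belongs to $\ell^2_+$. We have $J\nu=v$ and $\Gamma\nu=v_-=0$, so $v=\Theta\nu$. ∎

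### 7.2 Proof of Lemma 2

We first record two facts about any economy in $\mathcal C_n$ that reproduces the data.

*A difference equation.* Let $\chi(z)=\det(zI-A)\det(I-zΛ)$, a nonzero polynomial of degree at most $n$. In (3), $B(z)=B_0+zP(I-z\Lambda)^{-1}E$, and $D$ has the same form. Multiplying either by $\det(I-z\Lambda)$ gives a polynomial of degree at most $n_f$. Thus $\chi J$ is a polynomial of degree at most $n$. Applying the adjugate of $zI-A$ to the state equation shows that every solution satisfies

$$
(\chi w)(t)=(\chi J\nu)(t),\qquad t\ge0.\tag{8}
$$

*A dimension count.* Every window $w_{[t,t+n]}$ of a solution is a fixed linear function of $k(t)$, $\nu_{[t,t+n]}$ and $f(t+n+1)$. All windows, including those of anticipated trajectories, therefore lie in a subspace of dimension at most $m(n+1)+n$. Its annihilator is a space of row polynomials of degree at most $n$, of dimension at least

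$$
q(n+1)-n>(q-1)(n+1).
$$

Stack a basis of the annihilator into $\tilde Q(z)$. If $\tilde Q$ had rank below $q$ over the rational functions, projection onto some $q-1$ coordinates would be injective on its row space. The annihilator would then have dimension at most $(q-1)(n+1)$, a contradiction.

The rows of $\tilde Q$ annihilate $\mathcal H$, so they are combinations of the rows of $Q$. Consequently

$$
\tilde QJ=0,\qquad q\le\operatorname{rank}\tilde Q\le\operatorname{rank}Q.\tag{9}
$$

*(a)* In the true economy, (8) gives $(Q\chi J\nu^i)(t)=(\chi Qw^i)(t)=0$ for $0\le t\le L-1-2n$. The polynomial $Q\chi J$ has degree at most $2n$, so the spanning hypothesis forces it to vanish. Hence $QJ=0$ and $\operatorname{rank}Q\le q$. Together with (9), this proves (5).

*(b)* By (5) and (9), for all but finitely many $z$ on the unit circle, $Q(z)$ and $\tilde Q(z)$ have the same $m$-dimensional kernel. This kernel contains $\operatorname{im}J(z)$, which also has dimension $m$. They are therefore equal, and Lemma 1 gives the formula for $\mathcal B$.

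In particular $QJ=0$, so (8) gives $(\chi Qw^i)(t)=0$ for all $t\ge0$. This is a recurrence of order at most $n$ for $Qw^i$. Since $Qw^i$ vanishes at $t=0,\dots,n$, it vanishes for all $t\ge0$. ∎

### 7.3 Proof of Lemma 4

*(a)* In any economy, (4) shows that

$$
J\nu^i-w^i=\Gamma\nu^i+\mathcal Ok^{\nu^i}(0)
$$

is fast. Hence $a\in\mathcal A$ exactly when every $aJ\nu^i$ is fast. In the true economy, persistence makes this equivalent to $aJ=0$. Thus $\mathcal A$ annihilates $\mathcal B$ and contains the rows of $I-JR$, so its common kernel is $\mathcal B$.

Let another economy, with filters $J'$ and $R'$, reproduce the data. The rows of $I-J'R'$ annihilate $J'$, so they belong to $\mathcal A$ and also annihilate $J$. Hence $\operatorname{im}J(z)\subseteq\operatorname{im}J'(z)$ on the unit circle. Both spaces have dimension $m$, and Lemma 1 gives $\mathcal B'=\mathcal B$.

*(b)* Suppose $h\ne0$ and $h\nu$ is fast. Almost everywhere on the unit circle, $\hat\nu$ then equals a ratio of functions analytic near that circle. Square integrability excludes poles on the circle. The ratio is therefore analytic near it, and $\nu$ is fast. Conversely, if all shocks are fast, take $h=1$.

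*(c)* Let $\mu(s^2)=x_s/s$ for integers $s\ge1$, where $x_s$ cycles through the standard basis of $\mathbb R^m$, and let $\mu$ vanish elsewhere. For any row filter $h$ and fixed $j$, the growing gaps give

$$
s\,(h\mu)(s^2-j)-h_jx_s\to0\qquad(s\to\infty).
$$

If $h\mu$ is fast, every $h_j$ must vanish. Thus $\mu$ is persistent. So is $\nu+\varepsilon\mu$ for every finitely supported $\nu$ and every $\varepsilon\ne0$. ∎

### 7.4 Proof of Theorem 2

*(i)* By Lemma 4(a), equation (7) is the same in all economies that reproduce the data. From (7) onward, the proof of Theorem 1(i)–(iii) uses only Lemmas 1 and 3, so it applies unchanged. Its necessity argument needs no excitation and rules out $K<r$.

If $r<\infty$, the choices of $\max\{r,1\}$ shocks whose images span $\operatorname{im}\Gamma$ form a nonempty open set. By Lemma 4(c), this set contains a persistent choice.

*(ii)* If $\nu^F=\sum_i\alpha_i\nu^i$, then $w^F=w^0+\sum_i\alpha_iw^i$ is feasible in every economy that reproduces the data, and is identified. Assume from now on that $\nu^F$ lies outside this span.

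*Step 1: realization.* For a unit impulse at date $s\ge0$, the anticipated state at date zero is a column of $\sum_{l\ge0}A^lB_{s+1+l}$. Hence, by (4), the blocks of $\Theta$ satisfy

$$
\|\Theta_{t,s}-J_{s-t}\|\le c\gamma^{t+s}\qquad(t,s\ge0)\tag{10}
$$

for some $\gamma<1$. This bound determines $J$ from $\Theta$.

Conversely, any operator satisfying (10) for a filter $J$, together with any fast $w^0$, arises from a system (1). We use the "fake news" recursion of Auclert et al. (2021). Enlarge $\gamma$ so that it also bounds the decay of $J$ and $w^0$, and fix $\gamma<\rho<1$. Take as states the sequences $(x_t)_{t\ge0}$ with squared norm $\sum_t\rho^{-2t}\|x_t\|^2<\infty$. Let $A$ be the left shift and $C$ evaluation at zero. Set

$$
k_0=w^0,\qquad D_j=\Theta_{0,j},\qquad B_j=(\Theta_{t+1,j}-\Theta_{t,j-1})_{t\ge0},
$$

with $\Theta_{t,-1}=0$. Then $\|A\|\le\rho$ and $\|B_j\|,\|D_j\|=O(\gamma^j)$. The response operator of (1) has first block row $(D_j)$ and obeys $\Theta_{t+1,j}=\Theta_{t,j-1}+CA^tB_j$, so it is the given operator.

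*Step 2: perturbation.* We may take the $\nu^i$ linearly independent. Choose finitely supported $b^i\in\ell^2_+$ with $\langle b^i,\nu^j\rangle=\delta_{ij}$, and put $\Pi\nu=\nu-\sum_i\langle b^i,\nu\rangle\nu^i$. Define the filters

$$
W(z)=\sum_{t\ge0}w^0(t)z^{-t},\qquad g(z)=[e^z\ \ e^{2z}\ \cdots\ e^{mz}],
$$

and set

$$
\Theta_\varepsilon\nu=\Theta\nu+\varepsilon W(g\Pi\nu)_+,\qquad J_\varepsilon=J+\varepsilon Wg .
$$

We have

$$
W(g\Pi\nu)_+-(Wg\nu)_+=-\big(W(g\nu)_-\big)_+-\sum_i\langle b^i,\nu\rangle\,W(g\nu^i)_+ .
$$

The first term on the right has blocks $-\sum_{\tau<0}w^0(t-\tau)g_{s-\tau}$, which decay geometrically in $t+s$. So do the blocks of the second term, because the $\nu^i$ are fast and the $b^i$ have finite support. Thus $(\Theta_\varepsilon,J_\varepsilon)$ satisfies (10).

Since $RW=0$, equation (2) holds for $\Theta_\varepsilon$. Since $\Pi\nu^i=0$, Step 1 yields an economy with the same data.

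*Step 3: $\Gamma_\varepsilon$ is injective for all but at most $m$ values of $\varepsilon$.* Suppose instead that there are distinct $\varepsilon_0,\dots,\varepsilon_m$ and nonzero $\mu_l\in\ell^2_+$ with $v_l=J_{\varepsilon_l}\mu_l\in\ell^2_+$. The transforms $\hat\mu_l$ and $\hat v_l$ are analytic on $\Omega=\{|z|>1\}\cup\{\infty\}$.

The $m+1$ vectors $\hat\mu_l$ are dependent over the field of meromorphic functions on $\Omega$. Take a nontrivial relation $\sum_lc_l\hat\mu_l=0$ with the fewest nonzero terms. It has at least two. The vector $x=\sum_lc_l\varepsilon_l\hat\mu_l$ is nonzero, since otherwise subtracting a multiple of the first relation would give a shorter one.

On a thin annulus outside the unit circle, and then by continuation for all finite $|z|>1$,

$$
Wgx=\sum_lc_l\hat v_l .
$$

Since $W\ne0$, the function $gx=\sum_ae^{az}x_a(z)$ is meromorphic at infinity and grows at most polynomially there. But each nonzero $x_a$ is asymptotic to a nonzero multiple of a power of $z$. The term with the largest such $a$ dominates and grows exponentially along the positive real axis. This is a contradiction.

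*Step 4: conclusion.* For small $\varepsilon$, the rule $F$ remains determinate. By continuity, $\nu^F_\varepsilon$ remains outside $\operatorname{span}\{\nu^i\}$. Choose such an $\varepsilon$ with $\Gamma_\varepsilon$ injective. The perturbed economy is visible, and $\Gamma_\varepsilon\nu^F_\varepsilon\notin\operatorname{span}\{\Gamma_\varepsilon\nu^i\}$. The construction in Theorem 1(ii) now gives visible economies with the same data and different counterfactuals. ∎

### 7.5 Proof of Theorem 3

Let a second economy, marked by primes, reproduce the data, including the state responses. For each vector $x$ in the state space, append $\langle x,k(t)\rangle$ to the observables and apply Lemma 4(a), which does not need visibility. In either economy, an anticipated output determines its shock path and hence its state path. It follows that the two economies have the same $\mathcal B$ and attach the same state path to each $v\in\mathcal B$.

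The subspace $\mathcal K$ is closed, invariant under $A$, and contains every $\operatorname{im}B_j$. Hence $k^{\nu^F}(0)\in\mathcal K$. For $\mu$ supported on finitely many negative dates,

$$
k^\mu(0)=\sum_{l\ge0}A^l\bar B\mu(-1-l),
$$

and these states are dense in $\mathcal K$. Choose such paths $\mu_s$ with $x_s=k^{\nu^F+\mu_s}(0)\to0$, and put $v_s=J(\nu^F+\mu_s)$. Applying (4) in both economies gives

$$
\mathcal Ox_s+\Theta\nu^F=(v_s)_+=\mathcal O'x_s+\Theta'(R'v_s)_+ .
$$

Thus $\Theta\nu^F$ lies in the closure of $\operatorname{im}\Theta'$. That image is closed, because $\Theta'$ has the bounded left inverse $R'$. Therefore $w^F$ is feasible in the second economy. It satisfies the rule, so it is that economy's counterfactual whenever $F$ is determinate there. ∎
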